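# Matrix Completion with Dependent Hypergraphs and Sampling: Sharp Thresholds and the Limits of the Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Zhang and Wang found the sample probability at which a clustered rating matrix can be completed exactly with the help of social hypergraphs. Their threshold decreases linearly in the summed quality of the hypergraphs. It is proved for hypergraphs that are independent of one another and of the set of sampled entries. This paper determines how far that independence can be weakened. Each source keeps its exact distribution, prescribed groups of sources remain independent, and the total dependence is at most $n^\kappa$ nats. For every choice of groups and every $\kappa>0$, we prove a lower bound on the sample probability and match it with a polynomial-time algorithm. Dependence of $o(\log n)$ nats is always harmless, whereas for noiseless ratings $\omega(\log n)$ nats can remove the entire gain. For noisy ratings the original threshold can survive polynomially many nats. Under unrestricted dependence between the network and the sampled set, the gain is zero up to a critical quality, then grows nonlinearly, and jumps when the network alone identifies the clusters.

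## 1 Introduction

A social network helps a recommender system because it carries evidence about users who have rated few items. Ahn et al. [2] quantified this effect for a graph, and Ma, Zhang and Wang [1] did so for a collection of hypergraphs. In the model of [1], $n$ users in $K$ equal clusters rate $m$ items. The rating vectors of different clusters disagree on at least a fraction $\gamma$ of the items, and each sampled rating is flipped with probability $\theta$. The optimal sample probability is

$$
\max\left\{\frac{1-Q}{1-\rho}\cdot\frac{\log n}{\gamma m},\ \frac{K\log m}{(1-\rho)n}\right\},\qquad \rho\triangleq2\sqrt{\theta(1-\theta)},\tag{1}
$$

where $Q$ is the sum of the normalized qualities of the graph and the hypergraphs.

The qualities add because a user who is poorly described by one source is rarely poorly described by another. This rests on independence, which is doubtful in applications. Chat groups form among friends, a person with few contacts may also rate few items, and ratings are known not to be missing at random [18]. We therefore ask:

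> *How much of the gain in (1) remains when every source has the assumed distribution, but the sources are dependent?*

**Main Contributions.** There are three.

First, we give a polynomial-time algorithm, MCD (Matrix Completion under Dependence). Above a certain threshold it succeeds for every joint law that meets the given limits on dependence (Theorem 1).

Second, we construct joint laws within those limits under which every estimator fails below the same threshold (Theorem 2). All prescribed marginals and independence relations hold exactly in this construction.

Third, we evaluate the threshold (Theorems 3 and 4). For example, suppose that $Q<1$, the hypergraphs are mutually independent, and the sampled set may be coupled with them arbitrarily. Then the factor $(1-Q)/(1-\rho)$ in (1) becomes

$$
\inf_{q\ge1}\frac{1+(q-1)(1-Q)}{1-\rho^q}.
$$

This is never below $1$, the value for noiseless ratings and no network. Such a network can compensate for noise in the ratings, but it cannot compensate for their absence.

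**Related Works.** The sharp thresholds in [1–4] assume that the sampled set is independent of the network. The exact recovery thresholds for non-uniform hypergraphs [5] and for graphs with side information [6] assume sources that are independent given the clusters. Sharp thresholds under dependence are known for graphs subsampled from a common parent [7, 8], and [9] proves consistency of spectral methods for dependent layers. To our knowledge, no sharp threshold was known for worst-case dependence with fixed marginals, or for a sampled set that depends on the network.

Our formulation follows the tradition of robust testing [11]. For two states and two actions, de Oliveira, Ishii and Lin [10] showed that the best single source is optimal under unknown correlation. The case $I=J$ of Theorem 3(a) is an analogue of their result. The extremal probability that $k$-wise independent events all occur is studied in [13].

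Several proof ideas are borrowed. Isolating a small set of users comes from [14], and using one degree profile that fits two labels comes from [15]. The decision rule is in the spirit of Hoeffding's test [12], and the contraction argument is that of expander decoding [16].

**Notations.** We write $[a]=\{1,\dots,a\}$, and logarithms are natural. An event holds *whp* if its probability tends to one as $n\to\infty$. Distances between real vectors are in the maximum norm, and $\|\cdot\|_0$ counts nonzero entries.

## 2 Problem Statement

**Model.** We use the symmetric setting of [1]. A labeling $\sigma:[n]\to[K]$ defines clusters $\mathcal C_1,\dots,\mathcal C_K$, each of size $n/K$. The rating vectors $v_1,\dots,v_K\in\{\pm1\}^m$ have minimum Hamming distance $\lceil\gamma m\rceil$. The rating matrix is $R_{ij}=v_{\sigma(i)}(j)$.

**Observations.** There are $W\ge2$ *sources*.

1. Source $1$ is the sampled set $\mathcal U\subseteq[n]\times[m]$. It contains each entry independently with probability $p$.
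2. For $2\le d\le W$, source $d$ is a $d$-uniform hypergraph $HG_d$ with independent hyperedges. A $d$-set within a cluster is present with probability $\alpha_d$, and any other $d$-set with probability $\beta_d$, where
$$
(\alpha_d,\beta_d)=(a_d,b_d)\,\frac{K^{d-1}\log n}{\binom{n-1}{d-1}},\qquad a_d>b_d>0.
$$

The learner sees the hypergraphs and a matrix $U$ that vanishes outside $\mathcal U$. On $\mathcal U$, it equals $R$ with each sign flipped with probability $\theta\in[0,1/2)$. The flips are independent of each other and of the whole collection of sources.

The quality of $HG_d$ is $Q_d\triangleq(\sqrt{a_d}-\sqrt{b_d})^2$. Put $Q_1=0$ and $Q=\sum_dQ_d$.

**Dependence.** Let $P^0$ be the law under which the sources are independent, given $R$. Let $\mathcal F$ be a family of subsets of $[W]$ that contains all singletons and is closed under taking subsets. Fix $\kappa\in(0,\infty]$.

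**Definition 1.** A joint law $P$ of the sources is *admissible* for $R$ if

1. for each $F\in\mathcal F$, the sources in $F$ have the same joint law under $P$ as under $P^0$;
2. $\mathrm{KL}(P\|P^0)\le n^\kappa$.

Two numbers summarize $\mathcal F$:

$$
I\triangleq\max_{F\in\mathcal F}\sum_{d\in F}Q_d,\qquad J\triangleq\max_{F\in\mathcal F:\,1\in F}\sum_{d\in F}Q_d .
$$

Thus $J\le I\le Q$. **We assume $I<1$ throughout.** When $I>1$, an independent group of hypergraphs already determines the clusters [5], and only the second term of (1) remains.

**Remark 1.** The model of [1] is the case $[W]\in\mathcal F$. Our main example is the family $\mathcal F_{\rm net}$, which consists of $\{1\}$ and all subsets of $\{2,\dots,W\}$. Here $I=Q$ and $J=0$. The divergence in Definition 1 is then the mutual information between the sampled set and the network.

**Objectives.** For an estimator $\psi$, let $P_{\rm err}(\psi)$ be the supremum of $\mathbb P(\psi\ne R)$ over all $R$ in the model and all laws admissible for $R$. We seek the least $p$ for which $P_{\rm err}\to0$ is possible. The estimator knows the model parameters, including $\mathcal F$ and $\kappa$.

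## 3 MCD: An Efficient Algorithm for Dependent Sources

MCD compares two candidate labels for a user through a *profile* $z=(x_d,y_d)_{d\in[W]}\in[0,\infty)^{2W}$. Here $x_d$ measures the evidence for the first label and $y_d$ the evidence for the second. The *mirror* $\bar z$ exchanges $x_d$ and $y_d$ for every $d$.

Let $h(t;c)=t\log(t/c)-t+c$, with $h(0;c)=c$ and $h(t;0)=\infty$ for $t>0$. Given $\mu>0$, define the rates

$$
\begin{aligned}
E_1(z)&=h(x_1+y_1;\mu),\qquad E_d(z)=h(x_d;a_d)+h(y_d;b_d)\quad(d\ge2),\\
Z(z)&=h\big(x_1;(1-\theta)(x_1+y_1)\big)+h\big(y_1;\theta(x_1+y_1)\big).
\end{aligned}
$$

When the first label is correct, these are the large deviation costs of the sampling, the hypergraphs and the noise.

**Definition 2.** A profile $z$ is

- *natural* if $Z(z)+\sum_{d\in[W]}E_d(z)\le1$;
- *plantable* if $Z(z)\le\kappa$ and $Z(z)+\sum_{d\in F}E_d(z)\le1$ for all $F\in\mathcal F$;
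- *plausible* if it is natural or plantable;
- *ambiguous* if both $z$ and $\bar z$ are plausible.

The word *strictly* means that the inequalities used are all strict. The set of plausible profiles is compact, and we denote it by $\mathcal K_\mu$.

Natural profiles occur under independence. To produce a plantable profile, a joint law aligns the sources on about $n^{Z(z)}$ users, so that the noise yields $z$ for one of them.

> **Algorithm 1: MCD**
>
> **Input:** $U$, the hypergraphs, and $\mu$.
>
> **Stage 1.** Cluster $HG_2$ by the spectral method of [17] to get a labeling $\tau$.
>
> **Repeat** $\lceil\log_2n\rceil+1$ times:
>
> - **Stage 2.** Set $\hat v_k(j)=\operatorname{sign}\sum_{i:\tau(i)=k}U_{ij}$ for all $k,j$.
> - **Stage 3.** Simultaneously give each user the label that beats all other labels.
>
> **Output:** run Stage 2 once more and return $\widetilde R_{ij}=\hat v_{\tau(i)}(j)$.

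**Algorithm Description.** In Stage 3, the profile of user $i$ for the ordered pair $(k,k')$ is computed as follows.

- For $d\ge2$, $x_d\log n$ is the number of hyperedges of $HG_d$ through $i$ whose other members all have $\tau$-label $k$.
- With $\Lambda=p\|\hat v_k-\hat v_{k'}\|_0/\mu$, the number $x_1\Lambda$ counts the items $j$ with $U_{ij}=\hat v_k(j)\ne\hat v_{k'}(j)$.
- The coordinates $y_d$ are defined by exchanging $k$ and $k'$.

Label $k$ *beats* $k'$ if $\operatorname{dist}(z,\mathcal K_\mu)<\operatorname{dist}(\bar z,\mathcal K_\mu)$. Ties and undefined cases are resolved arbitrarily.

**Computational Complexity.** Stage 1 takes polynomial time. The proof allows $\mathcal K_\mu$ to be replaced by a finite net that does not depend on $n$. Each round then takes time linear in $n+m$ plus the number of sampled entries and hyperedges.

## 4 Theoretical Guarantees of MCD

**Definition 3.** Let $\mu^*=\mu^*(\mathcal F,\kappa)$ be the supremum of all $\mu>0$ for which an ambiguous profile exists.

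The rates are jointly convex in $(z,\mu)$. Hence $\mu^*$ is the largest of the values of three convex programs, according to whether $z$ and $\bar z$ are both natural, both plantable, or one of each.

**Theorem 1.** *Let $\mu>\mu^*$ and $\epsilon>0$. If*

$$
p\ge\max\left\{\frac{\mu\log n}{\gamma m},\ \frac{(1+\epsilon)K\log m}{(1-\rho)n}\right\},
$$

*then $P_{\rm err}(\mathrm{MCD})\to0$.*

*Proof.* See Appendix C. ∎

## 5 An Information-theoretic Lower Bound and the Sharp Threshold

**Theorem 2.** *Let $0<\mu<\mu^*$ and $p\le\mu\log n/(\gamma m)$. Then $P_{\rm err}(\psi)\to1$ for every estimator $\psi$. This holds even if $\psi$ knows the rating vectors and knows which admissible law accompanies each labeling.*

*Proof.* See Appendix D. ∎

The law $P^0$ is always admissible. By [1, Theorem 2], the error under $P^0$ cannot vanish when $p\le(1-\epsilon)K\log m/((1-\rho)n)$. The sharp threshold is therefore

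$$
p^*=\max\left\{\frac{\mu^*\log n}{\gamma m},\ \frac{K\log m}{(1-\rho)n}\right\}.
$$

**Theorem 3.**

*(a) If $\kappa\ge1-I$, or $\theta=0$, or $[W]\in\mathcal F$, then*

$$
\mu^*=\inf_{q\ge1}\frac{1-J+(q-1)(1-I)}{1-\rho^q}.\tag{2}
$$

*For $\theta>0$, this equals $(1-J)/(1-\rho)$ exactly when $1-I\ge(1-J)\dfrac{\rho\log(1/\rho)}{1-\rho}$.*

*(b) For all $\mathcal F$ and $\kappa>0$, we have $\mu^*\ge1-J$.*

*(c) Let $\mathcal F=\mathcal F_{\rm net}$ and $\theta>0$. Put*

$$
D_\theta=(1-2\theta)\log\frac{1-\theta}{\theta},\qquad u=\min\Big\{\sum_{d\ge2}E_d(z):\ \sum_{d\ge2}E_d(\bar z)\le1\Big\}.
$$

*Then*

$$
\lim_{\kappa\downarrow0}\mu^*=\max\left\{\frac{1-Q}{1-\rho},\ 1,\ \frac{1-u}{1-e^{-D_\theta}}\right\}.\tag{3}
$$

*If the first term is strictly the largest, then $\mu^*$ equals it for all sufficiently small $\kappa>0$.*

**Theorem 4.** *Replace $n^\kappa$ in Definition 1 by a budget $B_n$.*

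*(a) If $B_n=o(\log n)$, the guarantee of Theorem 1 holds for every $\mu>\max\{0,(1-Q)/(1-\rho)\}$, with $\mathcal K_\mu$ replaced by the set of natural profiles.*

*(b) If $B_n=\omega(\log n)$, the conclusion of Theorem 2 holds for every $0<\mu<1-J$.*

*Proof.* Both theorems are proved in Appendix E. ∎

**The gain of the network.** Take $\mathcal F=\mathcal F_{\rm net}$.

- For $\theta=0$, we get $\mu^*=1$ for every $Q<1$. Any $\omega(\log n)$ nats of mutual information can remove the whole gain, and this order is optimal.
- For $\theta>0$ and unrestricted dependence, the gain is zero exactly when $Q\le1-\rho\log(1/\rho)/(1-\rho)$. Beyond this point $\mu^*$ decreases to $1$ as $Q\uparrow1$. The first term of the threshold then disappears for $Q>1$.
- If the first term of (3) is strictly the largest, the threshold of [1] survives polynomially many nats of dependence. If another term exceeds it, the factor $(1-Q)/(1-\rho)$ is unattainable for every $\kappa>0$.
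- The last term of (3) comes from an asymmetric confusion, between a user with misleading ratings and a user with a misleading neighborhood. It is strictly the largest when $\sum_{d\ge2}(a_d-b_d)\log(a_d/b_d)\le1$, so that $u=0$, and $\theta$ is small.

**The additional gain of hypergraphs.** Suppose that any $k$ hypergraphs together with the sampled set are independent, and nothing more is assumed. Then $I=J$ is the sum of the $k$ largest qualities, and (2) gives $\mu^*=(1-I)/(1-\rho)$. The remaining hypergraphs contribute nothing.

The loss need not be a constant factor. If $Q>1>I$ and $m=\lceil\log^2n\rceil$, then (1) asks for polylogarithmically many ratings. By Theorem 4(b), $\Omega(n\log n)$ ratings are needed under any budget $\omega(\log n)$.

## 6 Numerical Examples

The following numbers are evaluations of the formulas above. Take $\mathcal F=\mathcal F_{\rm net}$ and $\theta=0.1$, the noise level in the experiments of [1].

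| Quality $Q$ | $0.2$ | $0.5$ | $0.8$ | $0.95$ | $\uparrow1$ |
|---|---|---|---|---|---|
| $\mu^*$, independent sources | 2.00 | 1.25 | 0.50 | 0.125 | 0 |
| $\mu^*$, unrestricted dependence | 2.50 | 2.33 | 1.79 | 1.30 | 1 |

Even where the threshold of [1] survives, its refinement rule may fail. Take $W=2$ and $(a_2,b_2)=(2,1/2)$, so that $Q=1/2$. The last term of (3) is below $1.21$, so $\mu^*=1.25$ for small $\kappa$.

At $\mu=1.3$, consider the profile with $(x_1,y_1)=(0.18,0.02)$ and $(x_2,y_2)=(0.8,1.2)$. It has $Z=0$, $E_1<0.73$ and $E_2<0.82$, so it is strictly plantable for every $\kappa>0$. Its normalized log-likelihood ratio is $0.16\log9-0.4\log4<-0.2$. By Lemma 7, some admissible law gives this profile to polynomially many users. The likelihood refinement of [1] misclassifies them even when started from the truth, while Theorem 1 still applies to MCD.

# Appendix

**Outline.** Sections A and B collect assumptions and standard estimates. Sections C–E prove the theorems, using lemmas that are proved in Section F. Section G compares the results with [1].

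## A Preliminaries

**List of Underlying Assumptions.** The parameters $K,W,\theta,\gamma,a_d,b_d,\mathcal F,\kappa$ are fixed, and $I<1$. We assume $m=\omega(\log n)$, $\log m=o(n)$ and $0<\gamma<1/2$. All probability estimates in Section C are uniform over $R$ and over admissible laws.

**Properties of the Rates.** The function $h$ is nonnegative, jointly convex, lower semicontinuous and homogeneous of degree one. Multiplying $(x_1,y_1,\mu)$ by $t$ therefore multiplies $E_1$ and $Z$ by $t$. All rates are continuous in $z$ when $\theta,\mu>0$. Direct calculation gives

$$
\min_tE_d\big|_{x_d=y_d=t}=Q_d\ \ (d\ge2),\qquad Z\big|_{x_1=y_1=x/2}=x\log\tfrac1\rho,\qquad \min_{x\ge0}\{sx+h(x;\mu)\}=\mu(1-e^{-s}).\tag{4}
$$

The unique minimizers are $t=\sqrt{a_db_d}$ and $x=\mu e^{-s}$.

Let $z^\circ$ be the profile with $x_1=y_1=0$ and $x_d=y_d=\sqrt{a_db_d}$ for $d\ge2$. It equals its mirror, and its rates are $Z=0$, $E_1=\mu$ and $E_d=Q_d$ for $d\ge2$.

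## B Likelihood Function and Large Deviations Bounds

**Lemma 1.** *The probability of a given value of $HG_d$ depends on $\sigma$ only through the number of its hyperedges that lie within a cluster.*

This holds because every labeling with equal cluster sizes has the same number of $d$-sets within clusters.

**Lemma 2.** *Let $X\sim\mathrm{Bin}(M,r)$.*

*(a) For every $S\subseteq[0,M]$,*
$$
\mathbb P(X\in S)\le2\exp\Big(-\inf_{t\in S}\big[h(t;Mr)+h(M-t;M(1-r))\big]\Big).
$$

*(b) If $M=\omega(\log n)$, $Mr=(c+o(1))\log n$ with $c>0$, and $j=(t+o(1))\log n$ is a nonnegative integer, then $\mathbb P(X=j)=n^{-h(t;c)+o(1)}$. This probability also tends to zero.*

*(c) If $M=\lfloor x_1\log n\rfloor+\lfloor y_1\log n\rfloor$, $r=1-\theta$ and $Z(z)<\infty$, then $\mathbb P(X=\lfloor x_1\log n\rfloor)=n^{-Z(z)+o(1)}$.*

Part (a) is the two-sided Chernoff bound. Parts (b) and (c) follow from Stirling's formula. We also use the bound $\mathbb P(X\ge t)\le(e\,\mathbb EX/t)^t$ for sums of independent indicators. Finally, data processing gives, for every event $\mathcal E$,

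$$
P(\mathcal E)\le\frac{\mathrm{KL}(P\|P^0)+\log2}{\log(1/P^0(\mathcal E))}.\tag{5}
$$

## C Proof of Theorem 1

### C.1 Analysis of Stage 1

We use [17, Corollary 2]. It concerns a fixed number of clusters of comparable sizes, with edge probabilities $a\lambda_n$ within clusters and $b\lambda_n$ between them, for constants $a>b$. If the expected number of edges is $\omega(n)$, the spectral method misclassifies $o(n)$ users whp, up to renaming the labels.

This statement involves $HG_2$ alone, so it holds under every admissible law. We rename the true clusters to match the output.

### C.2 Analysis of Stage 2

**Lemma 3.** *There is a constant $c_0>0$ such that, whp, $v_k(j)\sum_{i\in\mathcal C_k}U_{ij}>c_0np$ for all $k$ and $j$.*

Let $A$ be the set of currently misclassified users. Let $B$ be the set of items $j$ for which Stage 2 returns $\hat v_k(j)\ne v_k(j)$ for some $k$. By Lemma 3, each item of $B$ has at least $c_0np$ sampled entries in the rows $A$.

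### C.3 Analysis of Stage 3

The *true profiles* of user $i$ are its profiles for the pairs $(\sigma(i),k')$ with $k'\ne\sigma(i)$, computed from $\sigma$ and the true rating vectors.

**Lemma 4.** *For every $\delta>0$, whp all true profiles are within distance $\delta$ of $\mathcal K_\mu$.*

**Lemma 5.** *For all $c,\eta\in(0,1)$ there is $\epsilon_0>0$ such that, whp, the following hold for all $A\subseteq[n]$ with $|A|\le\epsilon_0n$ and all $B\subseteq[m]$ with $|B|\le\epsilon_0m$.*

*(a) For each $d\ge2$, at most $\eta|A|$ users lie in $c\log n$ or more hyperedges of $HG_d$ that have another member in $A$.*

*(b) At most $\eta m|A|/n$ items have $cnp$ or more sampled entries in the rows $A$.*

*(c) At most $\eta n|B|/m$ users have $cmp$ or more sampled entries in the columns $B$.*

Since $\mu>\mu^*$, the compact set $\mathcal K_\mu$ is disjoint from its mirror image. Let $8\delta>0$ be their distance. Take $c=\min\{1/2,c_0,\delta,\delta\gamma/\mu\}$ and $\eta=1/(2W)$, and work on the events of Lemmas 3–5.

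Suppose a round starts with $|A|=o(n)$. Lemma 5(b) gives $|B|\le\eta m|A|/n=o(m)$. Each computed $\Lambda$ is therefore $1+o(1)$ times its true value, which is at least $\gamma mp/\mu$.

Consider a user outside the exceptional sets of Lemma 5(a) and (c). Its true profiles are bounded, by Lemma 4. By the choice of $c$, each computed profile $z$ is within $2\delta$ of the corresponding true profile. Hence

$$
\operatorname{dist}(z,\mathcal K_\mu)\le3\delta,\qquad\operatorname{dist}(\bar z,\mathcal K_\mu)\ge5\delta,
$$

and the correct label beats every other label. This remains so if $\mathcal K_\mu$ is replaced by a $\delta$-net of itself.

At most $(W-1)\eta|A|+\eta^2|A|\le|A|/2$ users are therefore misclassified after the round. The lemmas hold for all small sets simultaneously, so the argument can be repeated. After the last round $A$ is empty, and Lemma 3 shows that the final Stage 2 is exact. ∎

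## D Proof of Theorem 2

It suffices to treat $p=\mu\log n/(\gamma m)$. For smaller $p$, discard sampled entries independently. This preserves admissibility and cannot help the estimator.

**Lemma 6.** *If $0<\mu<\mu^*$, there is a profile $z$ such that $z$ and $\bar z$ are both strictly plausible.*

### D.1 Construction of the Joint Law

Fix rating vectors for which $\Delta=\{j:v_1(j)\ne v_2(j)\}$ has size $\lceil\gamma m\rceil$. Fix any profile $z$, and write $z^1=z$ and $z^2=\bar z$.

For each $d\ge2$, attach to source $d$ an independent, uniformly random set $T_d$ of $\lfloor n/\log^2n\rfloor$ users. Let $P^0_\sigma$ be the product law of these enlarged sources. Each source marks a set of users.

- $S_1$ consists of the users with exactly $\lfloor x_1\log n\rfloor+\lfloor y_1\log n\rfloor$ sampled entries in $\Delta$.
- For $d\ge2$, $S_d$ consists of the users $i\in T_d$ that satisfy three conditions in $HG_d$. No hyperedge through $i$ contains another member of $T_d$. Exactly $\lfloor x_d\log n\rfloor$ hyperedges through $i$ have all other members in $\mathcal C_1$. Exactly $\lfloor y_d\log n\rfloor$ have all other members in $\mathcal C_2$.

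The *table* $N$ records how the marks overlap:

$$
N_k(A)=\#\big\{i\in\mathcal C_k:\ \{d:i\in S_d\}=A\big\},\qquad k\in\{1,2\},\ A\subseteq[W].
$$

Let $Y$ be the set of users in $\mathcal C_1\cup\mathcal C_2$ that carry all $W$ marks and agree with $v_1$ on exactly $\lfloor x_1\log n\rfloor$ sampled entries in $\Delta$.

**Lemma 7.** *There are a constant $\eta>0$ and a function $f$ on tables, neither depending on $\sigma$, such that $P_\sigma\triangleq f(N)P^0_\sigma$ is a probability law with the following properties.*

*(a) It is admissible once the sets $T_d$ are forgotten.*

*(b) For each $k\in\{1,2\}$ such that $z^k$ is strictly plausible, $|Y\cap\mathcal C_k|\ge n^{\eta/2}$ whp.*

### D.2 Failure of Every Estimator

Take $z$ from Lemma 6. Draw $\sigma$ uniformly among labelings with equal cluster sizes, draw the enlarged sources from $P_\sigma$, and add the noise.

Now hold the hypergraphs, the sets $T_d$ and $U$ fixed, and permute the labels of the users in $Y$. We claim that the joint probability does not change.

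- For $d\ge2$, the set $S_d$ depends on $\sigma$ only through the labels outside $T_d$, and $Y\subseteq T_d$. The set $S_1$ does not depend on $\sigma$. So all marked sets, and $Y$ itself, are unchanged.
- All users of $Y$ carry the same marks, so $N$ and $f(N)$ are unchanged.
- No hyperedge contains two users of $Y$. Each such user lies in $\lfloor x_d\log n\rfloor$ within-cluster hyperedges of $HG_d$ if labeled $1$, and in $\lfloor y_d\log n\rfloor$ if labeled $2$. By Lemma 1, the probability of each hypergraph is unchanged.
- All users of $Y$ have the same numbers of agreements with $v_1$ and with $v_2$ on $\Delta$, and $v_1=v_2$ elsewhere. So the probability of $U$ given $\mathcal U$ is unchanged.

This proves the claim. Condition on the observations, the sets $T_d$, the set $Y$ and the labels outside $Y$. Then $\sigma$ is uniform over $\binom{|Y|}{|Y\cap\mathcal C_1|}$ labelings, and these give distinct matrices. By Lemma 7(b), this number tends to infinity in probability. Every estimator therefore has average success probability $o(1)$. ∎

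## E Proofs of Theorems 3 and 4

**Proof of Theorem 3(a).** Every plausible profile satisfies $Z+\sum_{d\in F}E_d\le1$ for all $F\in\mathcal F$. If $z$ is ambiguous, convexity shows that $(z+\bar z)/2$ satisfies these inequalities too.

Suppose $\theta>0$, and put $\ell=\log(1/\rho)$. By (4), the number $x=x_1+y_1$ then satisfies

$$
\ell x\le1-I,\qquad \ell x+h(x;\mu)\le1-J.\tag{6}
$$

Conversely, let $x\ge0$ solve (6), and change $z^\circ$ by setting $x_1=y_1=x/2$. The result is plantable if $\kappa\ge1-I$, and natural if $[W]\in\mathcal F$. It equals its mirror, so it is ambiguous.

Since $I<1$, Lagrange duality applies. Together with (4), it gives

$$
\min_{0\le\ell x\le1-I}\{\ell x+h(x;\mu)\}=\sup_{q\ge1}\{\mu(1-\rho^q)-(q-1)(1-I)\}.
$$

Thus (6) is solvable exactly when $\mu$ is at most the right side of (2).

At $\mu=(1-J)/(1-\rho)$, the second inequality of (6) forces $x=\rho\mu$. Substituting this into the first inequality gives the stated criterion.

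If $\theta=0$, finiteness of $Z(z)$ and $Z(\bar z)$ forces $x=0$. The condition becomes $\mu\le1-J$, and $z^\circ$ is ambiguous whenever it holds. This agrees with (2).

**Proof of Theorem 3(b).** The profile $z^\circ$ is plantable at $\mu=1-J$.

**Proof of Theorem 3(c).** Consider the three convex programs in $(z,\mu)$, allowing $\mu=0$. Their feasible sets contain $(z^\circ,0)$. They are compact, because (6) gives $\mu\le1/(1-\rho)$. As $\kappa\downarrow0$ they decrease to the feasible sets at $\kappa=0$, so their values converge. We compute the values at $\kappa=0$.

- *Both natural.* Averaging $z$ with $\bar z$ and using (4) gives the value $(1-Q)/(1-\rho)$. This program does not involve $\kappa$.
- *Both plantable.* The equations $Z(z)=Z(\bar z)=0$ force $x_1=y_1=0$. Then $E_1=\mu$, and the value is $1$.
- *$z$ natural and $\bar z$ plantable.* The equation $Z(\bar z)=0$ means $(x_1,y_1)=(\theta x,(1-\theta)x)$, so that $Z(z)=xD_\theta$. The constraints reduce to
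$$
xD_\theta+h(x;\mu)+\sum_{d\ge2}E_d(z)\le1,\qquad\sum_{d\ge2}E_d(\bar z)\le1.
$$
By (4), they are solvable exactly when $\mu(1-e^{-D_\theta})\le1-u$.

This proves (3). If the first value is strictly the largest, the other two remain below it for small $\kappa$. ∎

**Proof of Theorem 4.** (a) By averaging and (4), the set of natural profiles is disjoint from its mirror image. Section C therefore applies once Lemma 4 is proved for this set.

We use the notation of the proof of Lemma 4, where now only $\zeta+\sum_de_d>1$ is known. If $\zeta>0$, Case 2 applies with any positive $\kappa<\zeta$. If $\zeta=0$, then $\sum_de_d>1$. Taking $s=1$ and $\eta$ small in (7) gives $P^0(\mathcal E)\le n^{-\Omega(1)}$. By (5) and $B_n=o(\log n)$, we get $M=0$ whp.

(b) Use $z=z^\circ$ in Section D. It is strictly plantable for every $\kappa>0$. Every user of $\mathcal C_1\cup\mathcal C_2$ with all $W$ marks belongs to $Y$, whatever the noise.

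In the proof of Lemma 7, replace each nonzero $s_k$ by $\min\{s_k,\lfloor\sqrt{B_n/\log n}\rfloor\}$. The divergence is then $o(B_n)$. Both $|Y\cap\mathcal C_1|$ and $|Y\cap\mathcal C_2|$ still tend to infinity, which is all that Section D.2 needs. ∎

## F Proof of Lemmas

**Proof of Lemma 3.** Let $\varphi(t)=1-(1-\theta)e^{-t}-\theta e^t$. Its supremum over $t>0$ is $1-\rho$, so we may fix $t>0$ with $\varphi(t)\ge(1-\rho)/(1+\epsilon/2)$. For one pair $(k,j)$, the Chernoff bound shows that the inequality fails with probability at most

$$
\exp\big(tc_0np-\varphi(t)np/K\big).
$$

For small $c_0$ this is $m^{-1-\Omega(1)}$, and a union bound finishes the proof. Only $\mathcal U$ and the noise were used. ∎

**Proof of Lemma 4.** Fix a pair $(k,k')$ and consider the users of $\mathcal C_k$. The true $\Lambda$ is at least $\log n$, and the number of sampled entries on which $v_k$ and $v_{k'}$ differ has mean $\mu\Lambda$. By Lemma 2(a) and a union bound, whp all true profiles lie in a fixed bounded cube.

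By compactness, it suffices to show that each $z\notin\mathcal K_\mu$ has a neighborhood that whp contains no true profile.

Take a small open box $O=\prod_dO_d$ around $z$, where $O_d$ constrains $(x_d,y_d)$. Put $e_d=\inf_OE_d$ and $\zeta=\inf_OZ$. By lower semicontinuity, we can choose $O$ so that

- $\zeta+\sum_de_d>1$, and
- either $\zeta+\sum_{d\in F}e_d>1$ for some $F\in\mathcal F$, or $\zeta>\kappa$.

For $d\ge2$, let $A_d$ be the set of users of $\mathcal C_k$ with $(x_d,y_d)\in O_d$. Let $A_1$ be the set of those whose sum $x_1+y_1$ is attained by some point of $O_1$. Each $A_d$ is a function of source $d$ alone. Lemma 2(a) gives $\mathbb P(i\in A_d)\le n^{-e_d+o(1)}$.

Let $M=|\bigcap_dA_d|$. Given the sources, Lemma 2(a) applied to the noise bounds the expected number of true profiles in $O$ by $2Mn^{-\zeta}$. If $\zeta=\infty$ we are done. Otherwise it suffices to prove that $Mn^{-\zeta}\to0$ in probability.

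*Case 1: $\zeta+\sum_{d\in F}e_d>1$ for some $F\in\mathcal F$.* The sources in $F$ are independent, so $\mathbb EM\le n^{1-\sum_{d\in F}e_d+o(1)}=o(n^\zeta)$.

*Case 2: $\zeta>\kappa$.* Choose $\eta>0$ and $\xi$ with

$$
\max\Big\{\kappa,\ 1-\sum_de_d+W\eta\Big\}<\xi<\zeta.
$$

By Markov's inequality, whp $|A_d|\le n^{1-e_d+\eta}$ for all $d$. For a positive integer $s$, let $\mathcal E$ be the event that these bounds hold and $M\ge s$.

Under $P^0$, the sources are independent and each is invariant under permutations of $\mathcal C_k$. Given their sizes, the sets $A_d$ are thus independent uniform subsets of $\mathcal C_k$. A union bound over sets of $s$ users gives

$$
P^0(\mathcal E)\le\binom ns\prod_d\big(Kn^{-e_d+\eta}\big)^s\le\left(\frac{eK^Wn^{1-\sum_de_d+W\eta}}{s}\right)^s.\tag{7}
$$

For $s=\lceil n^\xi\rceil$ and large $n$, this is at most $e^{-s}$. By (5), $P(\mathcal E)\le(n^\kappa+\log2)/s\to0$. Hence $M<s=o(n^\zeta)$ whp. ∎

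**Proof of Lemma 5.** Each statement concerns one source, and each is trivial for the empty set.

(a) Suppose the statement fails for $A$. Choose $\lfloor\eta|A|\rfloor+1$ exceptional users, and let $S$ be their union with $A$. Then $s=|S|\le2|A|$. With $c'=c\eta/(2W)$, at least $c's\log n$ hyperedges have two or more members in $S$.

For a fixed $S$, the expected number of such hyperedges is $O(s^2\log n/n)=O(\epsilon_0s\log n)$. The event therefore has probability at most $(O(\epsilon_0)/c')^{c's\log n}$, which is at most $n^{-2s}$ for small $\epsilon_0$. Summing over nonempty $S$ gives $o(1)$.

(b) Suppose the statement fails for $A$, and choose $b=\lfloor\eta m|A|/n\rfloor+1$ exceptional items. The resulting rectangle contains at least $cbnp$ sampled entries, against an expectation of at most $\epsilon_0bnp$. For a fixed rectangle, this has probability at most $(e\epsilon_0/c)^{cbnp}$.

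The hypothesis of Theorem 1 gives $bnp=\Omega(b\log m)$ and $bnp\ge\eta|A|mp=\Omega(|A|\log n)$. For small $\epsilon_0$, the probability is therefore at most $n^{-2|A|}m^{-2b}$. Summing over rectangles gives $o(1)$.

(c) Exchange users and items in the proof of (b). ∎

**Proof of Lemma 6.** Choose $\mu'>\mu$ and a profile $z$ that is ambiguous at $\mu'$. Put $t=\mu/\mu'$.

Suppose first that $z$ and $\bar z$ are both plantable, and consider $z'=tz+(1-t)z^\circ$ at parameter $\mu$. Then $Z(z')=tZ(z)<\kappa$. For $F\in\mathcal F$, convexity and homogeneity give

$$
Z(z')+\sum_{d\in F}E_d(z')\le t+(1-t)I<1.
$$

The same bounds hold for the mirror of $z'$, so $z'$ is as required.

Otherwise, we may assume that $z$ is natural and not plantable. Then $\kappa<Z(z)\le1$. This forces $\theta>0$, because $Z$ takes only the values $0$ and $\infty$ when $\theta=0$.

Multiply $x_1$ and $y_1$ by $t$. At parameter $\mu$, the new $z$ is strictly natural and the new $\bar z$ is plausible. Now move $\bar z$ slightly toward the profile at which all rates vanish. By convexity it becomes strictly plausible, and by continuity its mirror stays strictly natural. ∎

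**Proof of Lemma 7.** Call $k\in\{1,2\}$ *active* if $z^k$ is strictly plausible. For active $k$, we have $E_d(z^k)<1$ for every $d$.

*Step 1: the table under $P^0_\sigma$.* Let $d\ge2$. A member of $T_d$ shares a hyperedge with another member with probability $O(|T_d|\log n/n)=o(1)$. So whp each cluster has $(1+o(1))|T_d|/K$ members of $T_d$ that share none.

Condition on $T_d$ and on the hyperedges with two or more members in $T_d$. For these users, the counts that define $S_d$ are independent binomials. The mean is $(a_d+o(1))\log n$ toward the user's own cluster and $(b_d+o(1))\log n$ toward another.

Lemma 2(b) and Chebyshev's inequality show that, for active $k$, whp

$$
|S_d\cap\mathcal C_k|=n^{1-E_d(z^k)+o(1)}\quad\text{and}\quad|S_d\cap\mathcal C_k|=o(n).
$$

The same holds for $d=1$, because the rows of $\mathcal U$ are independent.

Given their sizes, the sets $S_d\cap\mathcal C_k$ are independent uniform subsets of their clusters. Intersect them, or their complements, one at a time. Each step gives a hypergeometric count, whose variance is at most its mean. Hence, for active $k$, whp

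$$
N_k(A)=n^{1-\sum_{d\in A}E_d(z^k)+o(1)}\qquad\text{whenever }\sum_{d\in A}E_d(z^k)<1.\tag{8}
$$

Counting the tuples of subsets with a given table also shows that

$$
P^0_\sigma(N)=\frac{\phi(N)}{\prod_{k,A}N_k(A)!},\tag{9}
$$

where $\phi$ depends only on the sizes $|S_d\cap\mathcal C_k|$. This distribution does not depend on $\sigma$.

*Step 2: shifting the table.* Put $s_k=0$ if $k$ is inactive or $z^k$ is strictly natural. Otherwise put $s_k=\lceil n^{Z(z^k)+\eta}\rceil$. Here $\eta>0$ is chosen so that all the relevant strict inequalities of Definition 2 have slack at least $3\eta$.

If $s_1=s_2=0$, take $f=1$. Otherwise $[W]\notin\mathcal F$, and we define an integer function $g$ on subsets of $[W]$. Set $g([W])=1$, and set $g(A)=0$ for every other $A\notin\mathcal F$. For $F\in\mathcal F$, in order of decreasing size, set $g(F)=-\sum_{A\supsetneq F}g(A)$. Then

$$
\sum_{A\supseteq F}g(A)=0\qquad\text{for all }F\in\mathcal F,\text{ including }F=\emptyset.\tag{10}
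$$

Let $\Gamma_k(A)=s_kg(A)$. Define $P_\sigma$ by the following procedure.

1. Draw a table $N$ from $P^0_\sigma$.
2. Replace it by $N+\Gamma$ if all entries of $N+\Gamma$ are nonnegative.
3. Draw the enlarged sources from $P^0_\sigma$, conditioned on the resulting table.

By (10), the shift preserves the cluster sizes and the sizes of the marked sets. By (9), a nonnegative shifted table therefore has positive probability, so the procedure is well defined. Its density is a function $f(N)$ that does not depend on $\sigma$.

*Step 3: admissibility.* Fix $F\in\mathcal F$. Let $N^F$ be the list of numbers

$$
\Big|\mathcal C_k\cap\bigcap_{d\in F'}S_d\Big|=\sum_{A\supseteq F'}N_k(A),\qquad F'\subseteq F,\quad k\in\{1,2\}.
$$

By inclusion–exclusion, $N^F$ determines the marks of the sources in $F$ on $\mathcal C_1\cup\mathcal C_2$, up to permutations within these clusters. Under $P^0_\sigma$, the other sources are independent of those in $F$ and invariant under such permutations. The sources in $F$ are therefore conditionally independent of $N$ given $N^F$.

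By (10), the shift does not change $N^F$. So the sources in $F$ have exactly the same law under $P_\sigma$ and $P^0_\sigma$.

For the divergence, (9) gives

$$
f(N)\le1+\frac{P^0_\sigma(N-\Gamma)}{P^0_\sigma(N)}\le1+n^{\|\Gamma\|_1}.
$$

Thus $\mathrm{KL}(P_\sigma\|P^0_\sigma)=O((s_1+s_2)\log n)$, which is at most $n^\kappa$ for large $n$. Forgetting the sets $T_d$ cannot increase the divergence. This proves (a).

*Step 4: the size of $Y$.* The negative entries of $\Gamma$ occur only at sets $F\in\mathcal F$. When $s_k>0$, (8) shows that whp $N_k(F)\ge n^{Z(z^k)+2\eta}$ for all such $F$. So the shift is applied whp.

For each active $k$, whp at least $n^{Z(z^k)+\eta}$ users of $\mathcal C_k$ then carry all $W$ marks. This follows from the shift if $s_k>0$, and from (8) if $s_k=0$.

Given the sources, these users belong to $Y$ independently, each with probability $n^{-Z(z^k)+o(1)}$ by Lemma 2(c). Chebyshev's inequality proves (b). ∎

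## G A Detailed Comparison with [1]

The rating model, the hypergraph model and the three-stage design come from [1], which builds on [2]. When $[W]\in\mathcal F$, Theorem 3(a) returns the threshold (1). There are three differences.

1. **Threshold.** In [1], the network enters only through the sum $Q$. Under dependence, it also matters which sources are independent and how much dependence is allowed.
2. **Algorithm.** The algorithm of [1] estimates the rating vectors once and classifies users by a linear score. MCD re-estimates the vectors in every round, because the sampled entries of an item may concentrate on misclassified users. It also replaces the linear score, which fails in the example of Section 6.
3. **Lower bound.** The converse in [1] uses ambiguous users that occur by chance. Theorem 2 creates additional ambiguous users while preserving every prescribed marginal.

The results have limits. MCD uses the model parameters, whereas [1] also estimates them. The laws in Theorem 2 depend on the hidden clusters, as Definition 1 permits, and we do not determine the threshold for sampling mechanisms that see only the network. The boundary cases $\mu=\mu^*$ and $I=1$ are also left open.
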